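# Consistent distributed state estimation with private time-varying sensor models over strongly connected bit-limited networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the bit rates at which a sensor network can track a discrete time-varying linear system when each sensor knows only its own observation matrices. The system matrices are bounded, possibly singular, and known to all sensors. The observation matrices are arbitrary bounded sequences. The network is fixed, known and strongly connected, and its channels are error-free. Firstly, a residual entropy is attached to every set of sensors. Bounded errors require global detectability and an incoming rate at least equal to this entropy for every cut, even if all matrices are public. Then, for bounded noise, one consistent filter is constructed whose error is bounded whenever these conditions hold with strict inequalities. Thus private sensor models cost no rate. The reason is that the covariance information needed for $T$ steps can be compressed to $O(\sqrt T)$ bits. Furthermore, for Gaussian noise and with shared randomness, the same threshold governs the boundedness of an error moment of some positive order. Mean square boundedness is obtained under an additional rate margin. Finally, an example shows that without strong connectivity, private models can multiply the required rate by the state dimension.

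## I. Introduction

In distributed state estimation, every sensor of a network must estimate the whole state, although it may observe only part of it. Filters based on covariance intersection [1] achieve this under global observability and strong connectivity [2]. He, Xue and Fang [3] developed such a filter for time-varying systems. It communicates once per sampling step, tolerates some singular system matrices, and is consistent, which means that it reports a valid error bound in real time. No sensor needs to know the observation matrices of the others.

The last property has a cost. At every step, each sensor transmits a real vector and a real covariance matrix, and the matrix tells the neighbors in which directions the vector can be trusted. For time-invariant systems, observers that exchange no such matrices can be designed offline [4], [5]. For time-invariant and periodic systems, the covariances converge under standard assumptions [6], [7], so their exchange can eventually be stopped. For general time-varying systems neither remedy applies. It is therefore natural to ask how much communication the problem of [3] requires, and how much of it must be spent on covariances.

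Data-rate theorems answer the first question when the model is public. For one channel, the critical rate is the sum of the logarithms of the moduli of the unstable eigenvalues [8], [9]. Berger and Jungers [10] identified the critical rate of a time-varying system with its topological entropy. Time-invariant systems with several sensors are treated by Matveev and Savkin [11], Johnston and Yüksel [12], and Zafzouf, Nair and Farokhi [13]. Park and Sahai [14] relate decentralized control to network coding, and [15] studies time-invariant distributed estimation over Gaussian networks. In these works the observation matrices are available when the codes are designed.

A private time-varying model creates a different difficulty. It is an arbitrary real sequence, so it cannot be learned once, and even its description to fixed precision takes a positive rate. Yet a code that operates near the cut-set bound must use everything that the receivers observe themselves. This paper shows that the difficulty costs no rate. The contributions are the following.

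1. For bounded noise, a single filter is consistent for all bounded sensor models (Theorem 1). Its error is bounded whenever the system is globally detectable and the rate into every cut exceeds the residual entropy of that cut (Theorem 3). These conditions, with weak inequalities, are necessary even for filters that know all matrices in advance (Theorem 5). No invertibility, periodicity or regularity in time is assumed.
2. The covariance information that this filter uses during $T$ steps is compressed to $O(\sqrt T)$ bits per sensor (Theorem 2). The proof counts sign patterns of polynomials.
3. For Gaussian noise, a version with shared randomness and known design margins has a bounded error moment of some positive order under the same conditions. With an explicit extra rate margin, it has a bounded second moment (Theorem 4).
4. Strong connectivity is essential. In an example with bounded noise, removing a return channel of arbitrarily small rate multiplies the required forward rate by at least the state dimension (Section V).

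The results concern rates. The filters use exhaustive computation and knowledge of the network, and their error bounds can be very large. Equality in the cut conditions and the exact mean square threshold are not settled.

Several tools are borrowed. Lemma 2 adapts random linear network coding [16] to a zero-error version of the omniscience problem [17]. The Gaussian filter uses the check-and-rewind method of interactive coding [18]. The benefit of a small return channel resembles Orlitsky's results on interactive communication [19].

Section II collects preliminaries. Section III states the problem and the filters, and Section IV analyzes them. Section V gives two examples, and Section VI concludes.

## II. Preliminaries and Notations

Logarithms have base 2. The Euclidean norm is $|\cdot|$ and the induced norm is $\|\cdot\|$. Inequalities between symmetric matrices refer to the positive semidefinite order. We write $[i:j]=\{i,\dots,j\}$ and $u^+=\max\{u,0\}$.

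The sensors form the set $\mathcal V=[1:N]$, with $N\ge2$. The network is a finite set $\mathcal E$ of channels. Channel $e$ has one transmitter, a set of receivers and a rate $c_e>0$, so both point-to-point links and local broadcast are covered. At step $k$ it carries $\lfloor c_e(k+1)\rfloor-\lfloor c_ek\rfloor$ bits, which arrive without error by time $k+1$.

A *cut* is a nonempty proper subset $S\subset\mathcal V$. Its incoming rate $c(S)$ is the sum of $c_e$ over the channels that have their transmitter outside $S$ and a receiver in $S$. The network is strongly connected exactly when $c_{\min}=\min_S c(S)>0$.

**Lemma 1** (Warren [20]; see [21] for this form). *Let $p_1,\dots,p_l$ be real polynomials of degree at most $D$ in $d\le l$ variables. The vector of their signs takes at most $(22Dl/d)^d$ values in $\{-1,0,1\}^l$.*

Let $\mathcal X$ be a finite set of tuples $m=(m_1,\dots,m_N)$, $m_i\in\mathbb Z^n$, known to all sensors. We say that $\mathcal X$ *can be exchanged in $\theta$ steps* if, from any starting time, some deterministic protocol of duration $\theta$ has the following property. Whenever $m\in\mathcal X$ and each Sensor $i$ starts with $m_i$, every sensor ends with $m$. Define
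$$D_S(\mathcal X)=\#\{m-m' : m,m'\in\mathcal X,\ m_i=m_i'\text{ for all }i\in S\}.$$

**Lemma 2.** *Fix a strongly connected network, $n$, $\varepsilon\in(0,1)$ and $B>0$. For all sufficiently large $\theta$, every $\mathcal X$ whose entries are bounded in modulus by $2^{B\theta}$ and which satisfies*
$$\log D_S(\mathcal X)\le(1-\varepsilon)c(S)\theta\quad\text{for every cut }S$$
*can be exchanged in $\theta$ steps.*

*Proof.* See Appendix A.

## III. Problem Formulation and Distributed Filtering Algorithms

Consider the system
$$x_{k+1}=A_kx_k+\omega_k,\qquad y_{k,i}=H_{k,i}x_k+v_{k,i},\qquad k\ge0,\ i\in\mathcal V, \tag{1}$$
where $x_k\in\mathbb R^n$ and the measurements have fixed dimensions. Let $\Phi_{s,t}=A_{s-1}\cdots A_t$ and $\Phi_{t,t}=I$. The estimate of Sensor $i$ is $\hat x_{k,i}$, and its error is $\tilde x_{k,i}=\hat x_{k,i}-x_k$.

**Assumption 1.** There are known constants $a>1$ and $\gamma\ge1$ with $\|A_k\|\le a$ and $\|H_{k,i}\|\le\gamma$. At time $k$, Sensor $i$ knows $A_s$, $H_{s,i}$ and $y_{s,i}$ for $s\le k$, together with the bits it has received.

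**Assumption 2.** The network is strongly connected and known to all sensors.

Two noise models are considered.

- **(B)** The vectors $x_0$, $\omega_k$, $v_{k,i}$ are arbitrary, with norms at most 1.
- **(G)** These vectors are independent, zero-mean and Gaussian, with covariances between $qI$ and $q^{-1}I$ for some $q>0$.

For $S\subseteq\mathcal V$, define the Gramians
$$W_{t,\tau}=\sum_{s=t}^{t+\tau-1}\Phi_{s,t}^T\Phi_{s,t},\qquad O^S_{t,\tau}=\sum_{s=t}^{t+\tau-1}\sum_{i\in S}\Phi_{s,t}^TH_{s,i}^TH_{s,i}\Phi_{s,t}.$$

**Definition 1.** The system is *globally detectable* if there is a constant $C$ such that
$$|\Phi_{t+\tau,t}\xi|^2\le C\left(|\xi|^2/\tau+\xi^TO^{\mathcal V}_{t,\tau}\xi\right)\quad\text{for all }t\ge0,\ \tau\ge1,\ \xi\in\mathbb R^n. \tag{2}$$

**Definition 2.** The *residual entropy* $h_S$ of a cut and the *load* $\lambda$ of the network are given by
$$\ell_S(t,\tau)=\frac12\log\frac{\det W_{t,\tau}}{\det(I+O^S_{t,\tau})},\qquad h_S=\limsup_{\tau\to\infty}\,\sup_{t\ge0}\frac{\ell_S(t,\tau)}{\tau},\qquad \lambda=\max_S\frac{h_S}{c(S)}.$$

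For $\lambda_0>0$, let $\mathcal H(C,\lambda_0,\tau_0)$ be the class of systems that satisfy Assumption 1, inequality (2), and
$$\ell_S(t,\tau)\le\lambda_0c(S)\tau\quad\text{for all cuts }S,\ t\ge0,\ \tau\ge\tau_0.$$
Every globally detectable system with $\lambda<\lambda_0$ belongs to such a class.

**Remark 1.** Inequality (2) is a Gramian form of uniform detectability [22]. It follows from uniform global observability, the hypothesis of [3], applied to the last observability window before $t+\tau$. For constant matrices, $h_S$ is the familiar sum of the logarithms of the moduli of the unstable eigenvalues that are unobservable from $S$. This identification is not used below.

Both filters are built from *epochs*. An epoch has an integer parameter $\tau\ge2$, a time $t$, an estimate $\hat x$ of $x_t$ and a radius $r>0$. It processes the measurements on $[t:t+T-1]$, where $T=\tau^2$, and produces an estimate of $x_{t+T}$. Set
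$$\Lambda=\tau^2a^\tau,\quad \sigma=\frac1{\tau\Lambda},\quad \delta=\frac1{2n\Lambda},\quad \kappa=n+1,\quad R=R(\tau)=\frac{8\gamma T^2a^T}{\sigma}.$$
Let $t_j=t+j\tau$ and $L_j=\tau W_{t_j,\tau}^{1/2}$, so that $\|L_j\|\le\Lambda$.

**Table I. One epoch at Sensor $i$**

> **Measurement update.** With $G_i=O^{\{i\}}_{t,T}$, compute
> $$\phi_i=\hat x+(\sigma^2I+G_i)^{-1}\sum_{s=t}^{t+T-1}\Phi_{s,t}^TH_{s,i}^T(y_{s,i}-H_{s,i}\Phi_{s,t}\hat x),\qquad P_i=2(I+\sigma^{-2}G_i)^{-1}.$$
>
> **Covariance exchange.** For $j\in[0:\tau-1]$, let
> $$\Pi_{i,j}=L_j\Phi_{t_j,t}P_i\Phi_{t_j,t}^TL_j,\qquad F_{i,j}=(I+\Pi_{i,j})^{-1}.$$
> Obtain $\hat F_{i,j}$ by rounding the entries of $F_{i,j}$ down to multiples of $\delta$. Send the sequence $(\hat F_{i,j})_j$ to all sensors as in Theorem 2.
>
> **Fusion.** Set $z_0=\hat x$. For $j=0,\dots,\tau-1$, perform the following round.
>
> 1. Let $m_i$ be an integer vector nearest to $F_{i,j}L_j(\Phi_{t_j,t}\phi_i-z_j)/r$.
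> 2. Run an agreed exchange protocol of least duration $\theta_j$ for
> $$\mathcal X_j=\{m:\ \text{some }\xi\text{ with }|\xi|\le1\text{ satisfies }|m_l-\hat F_{l,j}L_j\xi|\le\kappa\text{ for all }l\in\mathcal V\}.$$
> 3. If the decoded tuple lies in $\mathcal X_j$ and has $i$th component $m_i$, record it and let $\hat\xi$ be its witness $\xi$ of least norm. Otherwise record the symbol $\bot$ and let $\hat\xi=0$.
> 4. Set $z_{j+1}=\Phi_{t_{j+1},t_j}(z_j+r\hat\xi)$.
>
> **Result.** The estimate of $x_{t+T}$ is $z_\tau$.

The exchange protocols are extended arbitrarily to inputs outside $\mathcal X_j$. Let $\Theta_0(\tau)$ be the duration of the covariance exchange, and let $\Theta=\Theta_0(\tau)+\sum_j\theta_j$ be that of the epoch. Define
$$\mathcal K_j^S=\{\eta:\ |\eta|\le2,\ |\hat F_{i,j}L_j\eta|\le2\kappa\text{ for all }i\in S\}.$$
The epoch *passes the test* if $\Theta\le T$ and
$$|\Phi_{t_{j+1},t_j}\eta|\le1/8\quad\text{for all }\eta\in\mathcal K_j^{\mathcal V},\ j\in[0:\tau-1]. \tag{3}$$
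After the covariance exchange, all sensors know the sets $\mathcal X_j$ and the outcome of the test. These do not depend on $\hat x$, $r$ or the measurements.

**Table II. Consistent filter for bounded noise**

> **Initialization.** Set $t=0$, $\hat x=0$, and choose any $\tau\ge2$.
>
> **Iteration.** Wait until the time is at least $t+\tau^2$, and begin an epoch with $r=R(\tau)$. If it fails the test, skip the fusion and increase $\tau$ by one. Otherwise complete it and replace $(t,\hat x)$ by $(t+\tau^2,z_\tau)$. Repeat.
>
> **Output.** At every time $k$, using the current $(t,\hat x,\tau)$, report
> $$\hat x_{k,i}=\Phi_{k,t}\hat x,\qquad \varrho_k=a^{k-t}\big(R(\tau)+k-t\big).$$

This filter uses neither the entropies $h_S$ nor the constant in (2).

## IV. Performance Analysis

### A. Error Evaluation and Consistency

A round or an epoch is called *clean* if all sensors record the same tuples in it and none records $\bot$.

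**Lemma 3.** *Suppose that all sensors start an epoch from the same $(t,\hat x,r)$ and that (3) holds. Let $\nu$ be the largest norm among $\omega_s$ and $v_{s,i}$ for $s\in[t:t+T-1]$, $i\in\mathcal V$, and let*
$$M=\max\{1,\ |x_t-\hat x|/r,\ R\nu/r\}.$$
*If $M=1$, the epoch is clean. For any $M$, a clean epoch satisfies $|x_{t+T}-z_\tau|\le Mr/4$.*

*Proof.* Let $\bar x_s=\Phi_{s,t}x_t$. For $s\in[t:t+T]$,
$$|x_s-\bar x_s|\le Ta^T\nu\le R\nu/8. \tag{4}$$
Let $\bar v_i$ be the stack of the vectors $y_{s,i}-H_{s,i}\bar x_s$, $s\in[t:t+T-1]$. Then $|\bar v_i|\le2\gamma T^{3/2}a^T\nu\le\sigma Mr$.

Let $U$ be the stack of the matrices $H_{s,i}\Phi_{s,t}$, followed by $\sigma I$. Then $U^TU=2\sigma^2P_i^{-1}$ and
$$\phi_i-x_t=(U^TU)^{-1}U^T\begin{pmatrix}\bar v_i\\ \sigma(\hat x-x_t)\end{pmatrix}.$$
Since $U(U^TU)^{-1}U^T$ is an orthogonal projection,
$$(\phi_i-x_t)^TP_i^{-1}(\phi_i-x_t)\le M^2r^2. \tag{5}$$
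We also have
$$\|F_{i,j}\Pi_{i,j}^{1/2}\|\le\tfrac12,\qquad \|(F_{i,j}-\hat F_{i,j})L_j\|\le n\delta\Lambda=\tfrac12, \tag{6}$$
where the first bound is the inequality $\sqrt s/(1+s)\le1/2$.

Suppose that the rounds before round $j$ are clean, so that $z_j$ is common to all sensors. Suppose also that $\xi_j=(\bar x_{t_j}-z_j)/r$ satisfies $|\xi_j|\le M$. Both statements hold for $j=0$. The vector rounded in step 1 is
$$F_{i,j}L_j\xi_j+F_{i,j}L_j\Phi_{t_j,t}(\phi_i-x_t)/r.$$
Hence (5) and (6) give
$$|m_i-\hat F_{i,j}L_j\xi_j|\le\sqrt n/2+M/2+M/2\le M\kappa. \tag{7}$$
If $M=1$, then $m\in\mathcal X_j$ and round $j$ is clean.

Whenever round $j$ is clean, the common tuple equals $m$, because each sensor has checked its own component. By (7), $(\xi_j-\hat\xi)/M\in\mathcal K_j^{\mathcal V}$. Then (3) yields
$$|\xi_{j+1}|=|\Phi_{t_{j+1},t_j}(\xi_j-\hat\xi)|\le M/8.$$
Induction and (4) prove both statements. ∎

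**Theorem 1.** *Under Assumptions 1–2 and noise model (B), the filter in Table II satisfies $|\tilde x_{k,i}|\le\varrho_k$ for all $k$ and $i$. The bound $\varrho_k$ does not depend on the noise. In particular, for random noise obeying (B), the pair $(\hat x_{k,i},\varrho_k^2I)$ is consistent in the sense of [1], [3]:*
$$E\{\tilde x_{k,i}\tilde x_{k,i}^T\}\le\varrho_k^2I.$$

*Proof.* The inequality $|x_t-\hat x|\le R(\tau)$ holds initially. A failed test preserves it because $R$ is increasing. A completed epoch preserves it by Lemma 3 with $M=1$. Propagating from $t$ to $k$ gives $|\tilde x_{k,i}|\le\varrho_k$. The tests and the durations depend only on the matrices, so the same is true of $\varrho_k$. ∎

### B. Communication Cost of an Epoch

Sending the matrices $\hat F_{i,j}$ entry by entry would take order $\tau$ bits per round, which is a positive rate. However, all rounds of an epoch are derived from the single matrix $P_i$. This leaves few possible sequences.

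**Theorem 2.** *Under Assumptions 1–2, the sequence $(\hat F_{i,j})_{j=0}^{\tau-1}$ belongs to a list that depends only on $\tau$, $a$ and the system matrices of the epoch. The list has at most $2^{C'\tau}$ members, where $C'$ depends only on $n$ and $a$. Consequently one can take $\Theta_0(\tau)=O(\tau)=O(\sqrt T)$.*

*Proof.* Regard $F_{i,j}$ as a function of an arbitrary symmetric matrix $P\ge0$ in place of $P_i$. This matrix has $d=n(n+1)/2$ free entries. Each entry of $F_{i,j}$ lies in $[-1,1]$ and has the form $p(P)/p_0(P)$. Here $p$ and $p_0=\det(I+\Pi_{i,j})>0$ are polynomials of degree at most $n$, with coefficients known to all sensors.

The rounded entry is determined by the signs of $p-l\delta p_0$ for the integers $|l|\le1/\delta+1$. The whole sequence is therefore determined by the signs of at most $\tau n^2(4n\Lambda+3)$ polynomials in $d$ variables. Since $\log\Lambda=O(\tau)$, Lemma 1 gives the bound on the list.

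Each sensor sends the index of its sequence in this list. Flooding $N$ indices of $O(\tau)$ bits through a fixed strongly connected network takes $O(\tau)$ steps. ∎

The next lemma shows that the rounded matrices retain what every set of sensors jointly observes.

**Lemma 4.** *Let Assumption 2 hold and let $0<\lambda_0<\lambda_1\le1$. There is $\tau_*$ such that, for all systems in $\mathcal H(C,\lambda_0,\tau_0)$, every epoch with $\tau\ge\tau_*$ satisfies (3) and $\Theta\le\lambda_1T$.*

*Proof.* Fix a round $j$ and omit its index. The Gramians $W$ and $O^S$ refer to the window $(t_j,\tau)$. All constants and thresholds below are uniform over $t$, $j$ and the class.

**Step 1: the outputs of vectors in $\mathcal K^S$ are small.** Let $\Psi_i$ be the stack of $H_{s,i}\Phi_{s,t_j}$ for $s\in[t_j:t_{j+1}-1]$. We have
$$\Psi_i^T\Psi_i\le\gamma^2W,\qquad \Phi_{t_j,t}^T\Psi_i^T\Psi_i\Phi_{t_j,t}\le G_i\le2\sigma^2P_i^{-1}.$$
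These inequalities give $\|\Psi_iL^{-1}\|\le\gamma/\tau$ and $\|\Psi_iL^{-1}\Pi_i^{1/2}\|\le\sqrt2\,\sigma$. Using $I=F_i+\Pi_iF_i$ and (6), we obtain
$$|\Psi_i\eta|=|\Psi_iL^{-1}(F_i+\Pi_iF_i)L\eta|\le\frac\gamma\tau|F_iL\eta|+\sigma|L\eta|.$$
If $\eta\in\mathcal K^S$ and $i\in S$, then $|F_iL\eta|\le2\kappa+1$ and $|L\eta|\le2\Lambda$. With $C_1=\gamma(2\kappa+1)+2$, it follows that
$$\eta^TO^S\eta\le NC_1^2/\tau^2\quad\text{for all }\eta\in\mathcal K^S. \tag{8}$$
For $\eta\in\mathcal K^{\mathcal V}$, (2) and (8) give $|\Phi_{t_{j+1},t_j}\eta|^2\le C(4/\tau+NC_1^2/\tau^2)$. This proves (3) for large $\tau$.

**Step 2: counting differences.** For large $\tau$, (8) shows that $L\mathcal K^S$ lies in the ellipsoid
$$\mathcal D=\{w:\ w^TL^{-1}(I+O^S)L^{-1}w\le5\}.$$
Since $I+O^S\le(1+N\gamma^2)W$, this ellipsoid contains the unit ball for large $\tau$. Its volume is $(\sqrt5\,\tau)^n2^{\ell_S(t_j,\tau)}$ times that of the unit ball.

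Choose a maximal 1-separated subset of $\mathcal D$. The open balls of radius $1/2$ around its points are disjoint and lie in $\frac32\mathcal D$. Hence it has at most $(3\sqrt5\,\tau)^n2^{\ell_S(t_j,\tau)}$ points.

Let $m,m'\in\mathcal X$ agree on $S$, and let $\eta$ be the difference of their witnesses. Then $|m_i-m_i'-\hat F_iL\eta|\le2\kappa$ for all $i$, and so $\eta\in\mathcal K^S$. Take a point $w$ of the separated set with $|w-L\eta|\le1$. Since $\|\hat F_i\|\le2$,
$$|m_i-m_i'-\hat F_iw|\le2\kappa+2\quad\text{for all }i\in\mathcal V.$$
Each $w$ thus accounts for at most $(4\kappa+5)^{nN}$ differences. Therefore
$$\log D_S(\mathcal X)\le\lambda_0c(S)\tau+n\log\tau+O(1).$$

**Step 3: duration.** Fix $\lambda'\in(\lambda_0,\lambda_1)$. The entries of $\mathcal X$ are bounded by $2\Lambda+\kappa=2^{O(\tau)}$. Lemma 2 gives $\theta_j\le\lfloor\lambda'\tau\rfloor$ for large $\tau$. By Theorem 2, $\Theta\le\lambda'T+O(\tau)\le\lambda_1T$. ∎

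### C. Boundedness under Bounded Noise

**Theorem 3.** *Let Assumptions 1–2 and noise model (B) hold. If the system is globally detectable and*
$$c(S)>h_S\quad\text{for every cut }S,$$
*then the filter in Table II satisfies $\sup_k\varrho_k<\infty$. For $\lambda_0<1$, the bound is uniform over $\mathcal H(C,\lambda_0,\tau_0)$.*

*Proof.* The system lies in a class with $\lambda_0<1$. By Lemma 4 with $\lambda_1=1$, every epoch with $\tau\ge\tau_*$ passes the test. Hence at most $\tau_*$ tests fail, and $\tau$ stays bounded.

Define the lag of an epoch as its starting time minus $t$. The lag is at least $\tau^2$, with equality for the first epoch. A completed epoch lasts at most $T$ steps and increases $t$ by $T$, so the next lag is no larger. A failed test increases the lag by at most $\Theta_0(\tau)+(\tau+1)^2$. Thus the lags, and with them $k-t$ and $\varrho_k$, are bounded uniformly over the class. ∎

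### D. Boundedness under Gaussian Noise

Under (G), a large noise sample can cause different sensors to decode different tuples without any of them noticing. The filter in Table III detects and repairs such events.

It uses a fixed $\tau$, a base radius $r_0$, a hash length $f$, and time slots of $\lfloor\mu T\rfloor$ steps, where $1/2<\mu<1$. Block $b\ge1$ is the interval $[(b-1)T:bT-1]$. Each sensor keeps a *record*, whose $b$th entry consists of the symbols recorded in an epoch for block $b$. The radius of that epoch is denoted by $r_b$.

**Table III. One slot of the filter for Gaussian noise**

> **Check.** The shared randomness supplies a fresh uniformly random function from records to $\{0,1\}^f$. Sensor 1 sends the hash of its record to all sensors. A sensor raises an alarm if its own hash differs or its record contains $\bot$. The alarm bits are flooded.
>
> **Rewind.** If there is an alarm, all sensors delete their last entry.
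>
> **Advance.** Otherwise, let the records have $b-1$ entries. If the slot began at or after time $bT$, each sensor runs an epoch for block $b$ from the result of its last entry (from 0 if $b=1$) and appends the new entry. If an entry was deleted in the preceding slot, the radius is twice the radius of that entry. If not, it is $\max\{r_{b-1}/2,r_0\}$.
>
> **Output.** At every time, each sensor propagates the result of its last entry, as of the last completed slot, to the present time. An empty record gives the estimate 0.

All sensors see the same alarms. They therefore agree on the record length and the radii, even when their records differ.

**Theorem 4.** *Let Assumptions 1–2 and noise model (G) hold, and let the sensors share randomness independent of the noise. Suppose that $\alpha>0$ and*
$$\lambda_0+\frac{2\alpha\log a}{c_{\min}}<1. \tag{9}$$
*For every $C$ and $\tau_0$, there is one choice of parameters in Table III such that $\sup_{k,i}E|\tilde x_{k,i}|^\alpha$ is bounded uniformly over $\mathcal H(C,\lambda_0,\tau_0)$.*

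*Proof.* See Appendix B.

**Remark 2.** For a globally detectable system, $\lambda<1$ therefore suffices for a bounded moment of some positive order, and hence for boundedness in probability. The condition $\lambda+4\log a/c_{\min}<1$ suffices for the mean square criterion of [3]. This extra margin is not claimed to be necessary.

### E. Necessity of the Conditions

**Theorem 5.** *Let the matrices be bounded as in Assumption 1. Consider any filter on the network, even one that knows all matrices in advance. Suppose that one of the following holds:*

- *the filter is deterministic, and its errors are bounded uniformly in time and in the noise under (B);*
- *the filter may use shared randomness, and $\sup_{k,i}E|\tilde x_{k,i}|^\alpha<\infty$ under (G) for some $\alpha>0$.*

*Then the system is globally detectable and $c(S)\ge h_S$ for every cut $S$.*

*Proof.* Write $\omega_{-1}=x_0$. Fix $t$ and $\tau$, and let $\mathcal I=[t:t+\tau-1]$.

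**Step 1: the cuts.** Let $\xi=\omega_{t-1}$. Fix the shared randomness and all noises except $\xi$ and the measurement noises of $S$ on $\mathcal I$. Fix also the measurements of $S$ on $\mathcal I$. The estimates of a given sensor of $S$ on $\mathcal I$ then depend only on at most $c(S)\tau+|\mathcal E|$ incoming bits.

Suppose that two values of $\xi$ produce the same bits, and errors at most $K$ throughout $\mathcal I$. Their difference $\eta$ satisfies $\eta^TW_{t,\tau}\eta\le4K^2\tau$. Thus the values of $\xi$ with errors at most $K$ on $\mathcal I$ are contained in a set of volume at most
$$V_n\,2^{c(S)\tau+|\mathcal E|}(2K\sqrt\tau)^n(\det W_{t,\tau})^{-1/2}, \tag{10}$$
where $V_n$ is the volume of the unit ball.

Under (B), take the fixed noises and measurements to be zero, and let $K$ be the error bound. Every $\xi$ with $\xi^T(I+O^S_{t,\tau})\xi\le1$ is compatible with this choice. So (10) is at least $V_n\det(I+O^S_{t,\tau})^{-1/2}$.

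Under (G), take $K=(2\tau\sup E|\tilde x_{k,i}|^\alpha)^{1/\alpha}$. With probability at least $1/2$, all errors of the sensor on $\mathcal I$ are at most $K$. The conditional law of $\xi$ is Gaussian, with inverse covariance at most $q^{-1}(I+O^S_{t,\tau})$. Bounding its density shows that (10) is at least $\frac12(2\pi q)^{n/2}\det(I+O^S_{t,\tau})^{-1/2}$.

In both cases $\ell_S(t,\tau)\le c(S)\tau+O(1+\log\tau)$, uniformly in $t$. Hence $h_S\le c(S)$.

**Step 2: detectability.** For vectors $\chi_t,\dots,\chi_k$, put $d_t=\chi_t$ and $d_s=\chi_s-A_{s-1}\chi_{s-1}$ for $s>t$. Let
$$\mathcal J=\sum_{s=t}^k\Big(|d_s|^2+\sum_i|H_{s,i}\chi_s|^2\Big).$$
Add $d_s$ to $\omega_{s-1}$ and $-H_{s,i}\chi_s$ to $v_{s,i}$. This moves $x_k$ by $\chi_k$ and changes no measurement up to time $k$.

Under (B), comparison with zero noise gives $|\chi_k|\le2K$ whenever $\mathcal J\le1$. Under (G), choose $K$ with $\Pr(|\tilde x_{k,i}|>K)<1/4$ for all $k$. If $\mathcal J\le q$, Pinsker's inequality shows that the shift changes the noise law by at most $1/2$ in total variation. The events $|\tilde x_{k,i}|\le K$ and $|\tilde x_{k,i}-\chi_k|\le K$ then intersect, so again $|\chi_k|\le2K$. By homogeneity, in both cases $|\chi_k|^2\le C_0\mathcal J$ for a constant $C_0$.

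Now let $\xi$ be arbitrary and put $Y=\xi^TO^{\mathcal V}_{t,\tau}\xi$. The choice $\chi_s=\Phi_{s,t}\xi$ gives $|\Phi_{k,t}\xi|^2\le C_0(|\xi|^2+Y)$ for $k\in\mathcal I$. The choice $\chi_s=\frac{s-t+1}{\tau}\Phi_{s,t}\xi$ has $d_s=\Phi_{s,t}\xi/\tau$, and therefore gives
$$|\Phi_{t+\tau-1,t}\xi|^2\le C_0^2(|\xi|^2+Y)/\tau+C_0Y.$$
Multiplication by $a^2$ proves (2). ∎

## V. Examples

### A. A periodic system with singular matrices

The first example of [3] has the directed ring $1\to2\to3\to4\to1$, with
$$A_k=\begin{pmatrix}1.1&0.05\\1.1&0.1\sin\frac{k\pi}6\end{pmatrix},\quad H_{k,1}=\big(1+\sin\tfrac{k\pi}{12},\ 0\big),\quad H_{k,3}=\big(-1,\ 1+\cos\tfrac{k\pi}{12}\big),$$
and $H_{k,2}=H_{k,4}=0$.

The rows $H_{k,i}$ and $H_{k+1,i}A_k$ are independent for $i=1$, $k\equiv0$, and for $i=3$, $k\equiv12\pmod{24}$. So each of these sensors satisfies (2) alone. If $S$ contains one of them, then $W_{t,\tau}\le O(\tau)(I+O^S_{t,\tau})$ and $h_S=0$.

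For $S\subseteq\{2,4\}$ we have $O^S_{t,\tau}=0$. The matrix $A_k$ is singular for $k\equiv1\pmod{12}$, so $W_{t,\tau}\ge I$ is a bounded matrix plus a matrix of rank one. Hence $h_S$ equals the exponential growth rate $h$ of $\|\Phi_{t+\tau,t}\|$.

Every $A_k$ preserves the cone $\{x_1>0,\ 0.85\le x_2/x_1\le1.05\}$, and on this cone it multiplies $x_1$ by a factor in $[1.1425,1.1525]$. Thus $0.19<h<0.21$.

Under (B), the links $1\to2$ and $3\to4$ therefore have the critical rate $h$, about one bit every five steps. Any positive rate suffices on the other two links.

### B. The role of strong connectivity

Let $N=2$, $n\ge2$ and $A_k=\rho I$ with $\rho>1$. Let $H_{k,1}=I$ and $H_{k,2}=I-u_ku_k^T$, where the unit vectors $u_k$ are known only to Sensor 2. Assume (B), and let the channel $1\to2$ have rate $c$.

Here $\ell_{\{1\}}\le0$. Since $\det(I+O^{\{2\}}_{t,\tau})\ge\rho^{2(\tau-1)(n-1)}$, we also have $\ell_{\{2\}}(t,\tau)\le\tau\log\rho+O(1)$, uniformly in $(u_k)$. Suppose that there is a return channel of any positive rate. By Theorem 3, the condition $c>\log\rho$ then gives one error bound for all sequences $(u_k)$.

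Now remove the return channel. Suppose that a deterministic filter has one error bound $K$ for all constant sequences $u_k=u$. With zero process and measurement noise, the bits sent before time $k$ depend only on $x_0$.

If two initial states $\xi\ne\xi'$ produce the same bits, choose $u$ parallel to $\xi-\xi'$. Sensor 2 cannot distinguish them, so $\rho^k|\xi-\xi'|\le2K$. The unit ball is therefore covered by at most $2^{ck}$ sets of diameter at most $2K\rho^{-k}$. Letting $k\to\infty$ gives
$$c\ge n\log\rho.$$

## VI. Conclusion

For bounded, globally detectable time-varying systems with commonly known dynamics, this paper has identified the critical rates of distributed estimation over a known strongly connected network, up to the boundary case. Under bounded noise, one consistent filter works at all rates above them, although no sensor knows the observation matrices of any other. Under Gaussian noise and with shared randomness, the same rates are critical for the boundedness of some error moment. The exact mean square threshold and a computationally efficient construction remain open.

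## Appendix A. Proof of Lemma 2

Shift all entries by a common constant so that they are nonnegative, and write each of them with $g$ digits in a prime base $p$. Choose $p$ so large that $nNg\le\varepsilon c_{\min}\theta/4$ for all large $\theta$. Regard the digits as elements of $\mathbb F_p$.

The digitwise difference of $m$ and $m'$ is determined by $m-m'$ and the carries in the addition $m'+(m-m')$ modulo $p^g$. Hence at most $2^{nNg}D_S(\mathcal X)$ digitwise differences vanish on $S$.

Choose an integer $w$ so large that, in any $w$ consecutive steps, each channel $e$ can carry $s_e$ field symbols with $s_e\log p\ge(1-\varepsilon/4)c_ew$. Use $J=\lfloor\theta/w\rfloor$ stages of $w$ steps. In each stage, the transmitter of $e$ sends $s_e$ linear forms in its own digits and the symbols it received in earlier stages. Choose all coefficients independently and uniformly.

By linearity, it suffices to find coefficients with the following property: every nonzero digitwise difference, used as the input, leaves a nonzero symbol at every sensor.

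Fix such an input. Let $S_l$ be the set of sensors that hold only zeros after stage $l$. Failure means that
$$\mathcal V\ne S_0\supseteq S_1\supseteq\dots\supseteq S_J\ne\emptyset.$$
There are at most $(J+2)^N$ such chains. Fix one, and let $S$ be a member with the least incoming rate.

At least $J-N$ stages leave the set unchanged. In such a stage, every channel entering the current set carries only zeros. Its transmitter holds a nonzero symbol, so, given the past, these symbols are independent and uniform. The probability of the chain is therefore at most $2^{-(J-N)(1-\varepsilon/4)c(S)w}$.

An input that produces this chain vanishes on $S$. The total failure probability is thus at most
$$(J+2)^N\max_S\,2^{nNg}D_S(\mathcal X)\,2^{-(J-N)(1-\varepsilon/4)c(S)w}\le(J+2)^N2^{-\varepsilon c_{\min}\theta/2+O(1)}.$$
This is less than 1 for large $\theta$, so suitable coefficients exist. ∎

## Appendix B. Proof of Theorem 4

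**Step 1: parameters.** By (9), choose $\alpha'>\alpha$, $\lambda_1>\lambda_0$ and $\mu\in(1/2,1)$ with
$$\lambda_1+2\alpha'\log a/c_{\min}<\mu.$$
Put $\zeta=a^{\alpha'T}$ and $f=\lceil\log(4\zeta^2)\rceil=2\alpha'T\log a+O(1)$.

For large $\tau$, Lemma 4 gives (3) and $\Theta\le\lambda_1T$ for all epochs. Apply Lemma 2 to tuples in which only Sensor 1 has a nonzero component. It shows that the hash can be delivered in $(1+o(1))f/c_{\min}$ steps. The alarms take $O(1)$ steps.

Fix $\tau$ so large that all this fits in a slot, that $\lfloor\mu T\rfloor\ge T/2$, and that
$$(16a^T)^\alpha<\zeta. \tag{11}$$
The radius $r_0$ is chosen in Step 3.

**Step 2: repair time.** The *good prefix* is the longest prefix on which all records agree and contain no $\bot$. Let $\beta$ be the number of entries after it.

If $\beta=0$, there is no alarm. Good entries are therefore never deleted, and each of them comes from a clean epoch with a common starting estimate. If $\beta>0$, then given the noise and the past, $\beta$ decreases by one with probability at least $1-2^{-f}$. Otherwise it increases by at most one.

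Let $s$ count slots. Since $\frac12+2\zeta^22^{-f}\le1$, the process $\zeta^s(2\zeta)^{\beta}$ is a supermartingale until $\beta$ reaches 0. The number $D$ of slots needed to go from $\beta=1$ to $\beta=0$ thus satisfies $E\zeta^D\le2\zeta$, conditionally on the noise and the past.

Call an epoch a *failure* if it starts with $\beta=0$ and is not clean. A failure and its repair take $1+D$ slots, and conditionally
$$E\zeta^{1+D}\le Z:=2\zeta^2. \tag{12}$$

**Step 3: the number of failures.** Let $\nu_b$ be the largest noise norm in block $b$, and let $\nu_0=|x_0|$. These variables are independent and have uniformly Gaussian tails.

From now on, $r_b$ is the radius of the good entry $b$, and $\epsilon_b$ is the norm of the error of its result, with $\epsilon_0=|x_0|$. Set
$$M_0=\max\{r_0,2R\nu_0\},\qquad M_b=\max\{r_b,\epsilon_{b-1},R\nu_b\}\quad(b\ge1).$$
Then $\epsilon_b\le M_b/4$, by Lemma 3 when $b\ge1$.

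The same lemma shows that a failure in block $b$ requires a radius below $\max\{\epsilon_{b-1},R\nu_b\}$. The radius doubles after each failure. Hence every block obtains a good entry almost surely, and
$$r_b\le\max\{r_0,\ r_{b-1}/2,\ 2\epsilon_{b-1},\ 2R\nu_b\}.$$
It follows that
$$M_b\le\max\{r_0,\ M_{b-1}/2,\ 2R\nu_b\}. \tag{13}$$

Put $u_l=(\log(2R\nu_l/r_0))^+$. The number of failures in block $b$ is at most $\log(r_b/r_0)$. By (13), this is at most
$$n_b:=\max_{0\le l\le b}\big(u_l-(b-l)\big)^+,$$
which depends only on the noise. With $\psi(u)=u^+(u^++1)$,
$$\sum_{l=j}^bn_l\le\sum_{l=j}^b\psi(u_l)+\sum_{l<j}\psi\big(u_l-(j-l)\big).$$

The tails of $u_l$ decay doubly exponentially, uniformly in $l$. By dominated convergence, we can choose $r_0$ with $EZ^{\psi(u_l)}\le\zeta^{(1-\mu)/2}$ for all $l$. The same tail bound gives
$$C_2:=\prod_{s\ge1}\Big(1+\sup_lE\{Z^{\psi(u_l)}\mathbf 1_{u_l>s}\}\Big)<\infty.$$
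By independence,
$$EZ^{\sum_{l=j}^bn_l}\le C_2\,\zeta^{(1-\mu)(b-j+1)/2}. \tag{14}$$

**Step 4: the lag.** Let $Y_b$ be the number of slots spent on failures in block $b$ and on their repair. Let $\Gamma_b$ be the end of the slot in which the good entry $b$ is written, with $\Gamma_0=0$. Then
$$\Gamma_b\le\max\{\Gamma_{b-1},(b+1)T\}+\mu T(1+Y_b).$$
Iterating this inequality gives
$$\Gamma_b/T-b\le\max_{1\le j\le b}\Big\{2-(1-\mu)(b-j)+\sum_{l=j}^bY_l\Big\}.$$

Successive conditioning in (12) shows that $E\{\zeta^{\sum_{l=j}^bY_l}\mid\text{noise}\}\le Z^{\sum_{l=j}^bn_l}$. Together with (14), a geometric sum over $j$ yields $\sup_bE\zeta^{\Gamma_b/T-b}<\infty$.

Let $g$ be the length of the good prefix after the last slot completed by time $k$, and put $\Delta=k/T-g\ge0$. If $\Delta>s$, then $b=\lceil k/T-s\rceil$ exceeds $g$. In that case $\Gamma_b>k$, and so $\Gamma_b/T-b>s-1$. Markov's inequality gives
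$$\Pr(\Delta>s)\le C_3\zeta^{-s}\quad\text{uniformly in }k. \tag{15}$$

**Step 5: the error.** At most $2\Delta$ slots have been completed since the good entry $g$ was written, or since time 0 if $g=0$. Each at most doubles the largest radius in use, so all later entries have radius at most $4^\Delta M_g$. These entries contain at most $\tau\Delta$ rounds, and $|\hat\xi|\le1$ in each round. Comparison with the propagated result of entry $g$ gives
$$|\tilde x_{k,i}|\le a^{T\Delta}\Big(\epsilon_g+\tau\Delta4^\Delta M_g+\sum_{s=gT}^{k-1}|\omega_s|\Big).$$

Let $b_k=\lceil k/T\rceil$ and $X_k=r_0+2R\sum_{l=0}^{b_k}2^{l-b_k}\nu_l$. Every moment of $X_k$ is bounded uniformly in $k$. Since $b_k-g\le\Delta+1$, (13) gives $M_g\le2^{\Delta+1}X_k$. Likewise, the sum of the $|\omega_s|$ is at most $T2^{\Delta+1}X_k$. Hence
$$|\tilde x_{k,i}|\le C_4(16a^T)^\Delta X_k.$$
Hölder's inequality, (11) and (15) now bound $E|\tilde x_{k,i}|^\alpha$. All constants are uniform over $\mathcal H(C,\lambda_0,\tau_0)$. ∎
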